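\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.15in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A short proof of nonparametric efficiency for targeted
  estimation of the intervention-specific expected number of recurrent
  events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Rytgaard and van der Laan (2024) study the expected number of
  recurrent events under a treatment intervention, when death is a
  competing risk and censoring may depend on earlier events. Their
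  main result consists of the efficient influence curve, an exact
  double robust remainder, and asymptotic linearity of the targeted
  maximum likelihood estimator. We derive all three from one identity
  that holds on every sample path and is proved by conditioning on the
  next event. Taking expectations gives the remainder and an exact
  formula for increments of the target parameter. Dividing that
  formula by the step size gives the influence curve, without
  differentiating a nuisance parameter or computing a projection. The
  same identity verifies the Donsker condition, with no bound on the
  number of events.
\end{abstract}

\section{Introduction}

When an outcome such as hospital admission can happen repeatedly until
death, a natural summary of disease burden is the mean number of
events by a fixed time \citep{cook1997}. Patients who have had many
events may also be more likely to leave the study. \citet{rytgaard2024}
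allow for this, and for baseline confounding, in a counting process
model. In their Section 4 they give the efficient influence curve of
the intervention-specific mean and the remainder of its von Mises
expansion, and conclude that targeted maximum likelihood estimation
(TMLE) is asymptotically efficient when the nuisance parameters have
bounded sectional variation and are estimated faster than
$n^{-1/4}$. This article gives a short proof of these three
statements.

The established route to such results comes from the theory of
coarsened data \citep{robins1992,vdlrobins2003} and is carried out in
continuous time by \citet{rytgaard2022}. One characterizes the tangent
space and projects an inverse probability weighted gradient onto it.
The remainder is then found in a separate calculation with differences
of product integrals, and a Donsker condition remains to be checked.
Orthogonal decomposition of the tangent space is also used in recent
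work on recurrent events \citep{gui2026}. \citet{baer2023} instead
posit an influence curve and verify its remainder, for censoring that
depends on baseline information only; their curve is in general not
efficient. The derivations of \citet{rytgaard2024} are in a supplement
that we have not been able to consult, so our comparison is with the
route of \citet{rytgaard2022}, which their paper extends.

The closest work to ours is that of \citet{mukhin2026}, who write the
influence curve in an illness--death model as the integral of inverse
censoring weights against the conditional mean of the outcome, and
that of \citet{sandqvist2024}, who computes the exact bias of double
robust transformations of general censored outcomes. We use the same
form of the influence curve as the former. It is also known that
double robust or orthogonal estimating functions yield gradients; see
\citet{chen2026} for a general treatment.

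Our argument has two components. The first is that the conditional
mean $m_t$ of the final count $Y$, computed under any event
distribution $Q$, satisfies
\begin{equation}\label{eq:path}
  dm_t=\sum_{x=y,d}h^x_t\,(dN^x_t-d\Lambda^x_t),\qquad m_\tau=Y,
\end{equation}
where $h^y,h^d$ are the clever covariates. This is Thiele's equation
from life insurance mathematics \citep{norberg1992}, and the explicit
form of martingale representation for jump processes
\citep{davis1976}; we prove it in a few lines. It holds on every path,
so it can be integrated under any other distribution. Doing so gives
the second component, the exact formula
\begin{equation}\label{eq:secant}
  \Psi(P_{Q',G'})-\Psi(P_{Q,G})=(P_{Q',G'}-P_{Q,G})\,\phi^*(Q,G').
\end{equation}
Here the candidate influence curve $\phi^*$ takes its event
distribution from one endpoint and its treatment and censoring
mechanism from the other. For $G'=G$ this is an identity of the type
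found by \citet{vdl1995} for linear parameters in convex models. With
$G'$ free, pathwise differentiability of $\Psi$ reduces to continuity
of the weights. The ingredients are thus classical. Our contribution
is to obtain the whole result from \eqref{eq:path}, including the
empirical process condition, using otherwise only textbook facts.

Sections \ref{sec:setting} and \ref{sec:target} fix the model and the
parameter, Section \ref{sec:main} states the three parts of the
result, and Section \ref{sec:discussion} is a brief discussion. All
proofs are in the Supplementary Material that follows it.

\section{Setting and notation}\label{sec:setting}

A subject has covariates $L\in\R^d$ with distribution $\mu$ and a
treatment $A$ in a finite set, with probabilities $\pi(a\mid L)$. A
\emph{history} is a list $H=(\ell,a,(t_1,x_1),\dots,(t_r,x_r))$ with
$0=t_0<t_1<\dots<t_r\le\tau$ and marks $x_i=y$ (recurrent event) or
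$x_i=d$ (death). Appending an event gives $H\oplus(t,x)$. For each
$H$, the hazards of a further event, of death and of censoring are
finite measures $\Lambda^x(dt\mid H)$, $x=y,d,c$, on $(t_r,\tau]$.
They depend measurably on $H$ and vanish after death. Atoms of
$\Lambda^y+\Lambda^d$ and of $\Lambda^c$, of size at most one, are
allowed. Put $Q=(\mu,\Lambda^y,\Lambda^d)$ and $G=(\pi,\Lambda^c)$.

We generate the data in two stages. First draw $(L,A)$ and run the
hazards $\Lambda^y,\Lambda^d$ without censoring. This gives a path
$X$, assumed to have finitely many events, with histories $H_t$,
counting processes $N^y,N^d$ and death time $T^d$. Along the path,
write $d\Lambda^x_t=\Lambda^x(dt\mid H_{t-})$ and define the product
integral
\[
  K_t=\prod_{s<t}(1-d\Lambda^c_s).
\]
Next draw an independent uniform variable $U$ and let
$T^c=\inf\{t:K_{t+}\le U\}$, so that $\Pr(T^c\ge t\mid X)=K_t$. Times
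that do not occur by $\tau$ are set to $\infty$. With
$T=T^d\wedge T^c\wedge\tau$, the observation $O$ consists of $H_T$ and
the process $N^c_t=\1\{T^c\le t,\ T^c<T^d\}$. Its distribution is
denoted $P=P_{Q,G}$. When no two hazards share an atom, multiplying
the probabilities of the two stages gives the likelihood in Equation
(1) of \citet{rytgaard2024}.

The model $\M$ leaves $Q$ unrestricted, while $G$ ranges over an
arbitrary set. We observe $n$ independent copies of $O$ from
$P_0=P_{Q_0,G_0}$, with empirical distribution $\Pn$. We write
$Pu=\int u\,dP$, and $\int_s^t$ means integration over $(s,t]$.

In the filtration $\G_t=\sigma(U,H_t)$, the time $T$ is a stopping
time and $N^x$ has compensator $\Lambda^x$ for $x=y,d$
\citep{jacod1975,andersen1993}. That is, for predictable $b$,
\begin{equation}\label{eq:comp}
  t\mapsto\int_0^t b_s\,(dN^x_s-d\Lambda^x_s)
  \quad\text{is a mean zero martingale}
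\end{equation}
whenever $\EE\int|b|\,dN^x$, which equals $\EE\int|b|\,d\Lambda^x$, is
finite.

\section{Target parameter}\label{sec:target}

Fix a treatment rule $\pi^*$, and let $G^*=(\pi^*,0)$ and
$P^{G^*}=P_{Q,G^*}$. With $Y=N^y_\tau$ the uncensored count, the
target parameter is
\[
  \Psi(P)=\EE_{P^{G^*}}[Y].
\]
Let $Q_{t,H}$ be the distribution of the uncensored path continued
from history $H$ at time $t\ge t_r$, and define
\[
  v(t,H)=\EE_{Q_{t,H}}[Y],\qquad m_t=v(t,H_t),\qquad
  \bar m(L)=\sum_a\pi^*(a\mid L)\,v(0,(L,a)).
\]
We take $v$ and $\Psi$ to be finite. Note that
$\bar m(L)=\EE_{P^{G^*}}[Y\mid L]$ and $P\bar m=\Psi(P)$.

The clever weights are
\[
  w^G_t=\pi^*(A\mid L)/g^G_t,\qquad g^G_t=\pi(A\mid L)K_t.
\]
We assume positivity throughout: $g^G_\tau>0$ when $\pi^*(A\mid L)>0$.
When $\pi^*(A\mid L)=0$ we set $w^G=0$. If $\xi$ is a signed measure
on $(0,\tau]$ that is determined by $X$ and vanishes after death, then
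\begin{equation}\label{eq:ipw}
  \EE_P\int_0^T w^G_t\,\xi(dt)=\EE_{P^{G^*}}\int_0^\tau\xi(dt),
\end{equation}
provided that either side converges absolutely. Indeed, conditioning
on $X$ turns $\1\{T^c\ge t\}$ into $K_t$, and the remaining factor
$\pi^*/\pi$ changes the distribution of treatment.

\section{Nonparametric efficient estimation}\label{sec:main}

Theorems \ref{thm:eic}--\ref{thm:tmle} are the results of Sections
4.1--4.3 of \citet{rytgaard2024}, with the regularity conditions
written out.

\subsection{Efficient influence curve}

Define the clever covariates and the candidate influence curve by
\begin{align}
  h^x_t&=v\big(t,H_{t-}\oplus(t,x)\big)-v(t,H_{t-}),\qquad x=y,d,
  \notag\\
  \phi^*(Q,G)&=\sum_{x=y,d}\int_0^T w^G_t\,h^x_t\,
     (dN^x_t-d\Lambda^x_t)+\bar m(L)-\Psi(P),\label{eq:eic}
\end{align}
with $h^x_t=0$ after death. We also write $\phi^*(P)$. Only the
weights in \eqref{eq:eic} depend on $G$.

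The covariate $h^x_t$ compares the mean of $Y$ given an event of type
$x$ at $t$ with the mean given no event at $t$; in particular,
$h^d_t=N^y_{t-}-v(t,H_{t-})$. \citet{rytgaard2024} condition on no
event \emph{of type $x$}. This differs only at atoms of the other
hazard, which do not contribute to the integral when no atoms are
shared. Thus \eqref{eq:eic} is their formula.

Integrability will be expressed through
\[
  \Phi(Q,G)=\sum_{x=y,d}\int_0^T w^G_t\,|h^x_t|\,
     (dN^x_t+d\Lambda^x_t)+\bar m(L).
\]
A submodel $P_\eps=P_{Q_\eps,G_\eps}$ through $P=P_{Q,G}$ is called
\emph{regular} if it is differentiable in quadratic mean at $\eps=0$,
if $(P+P_\eps)\Phi(Q,G_\eps)^2$ stays bounded, and if
$\sup_{t\le T}|w^{G_\eps}_t-w^G_t|\to0$ in $P$-probability. The second
condition is the usual precaution for the mean of an unbounded
variable. It is automatic when intensities and weights are uniformly
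bounded, see \eqref{eq:bounds}. The third is no restriction, as it
follows from the first (Remark \ref{rem:cont}).

\begin{thm}[Efficient influence curve]\label{thm:eic}
  Suppose that $P\Phi(Q,G)^2<\infty$. Along every regular submodel
  with score $S$,
  \[
    \frac{d}{d\eps}\Big|_{\eps=0}\Psi(P_\eps)=P[\phi^*(P)S].
  \]
  Moreover, $\phi^*(P)$ is an $L^2(P)$-limit of scores of regular
  submodels that keep $G$ fixed. Hence it is the efficient influence
  curve, whatever the model for $G$.
\end{thm}

\subsection{Double robustness properties}

Let $R(P,P_0)=\Psi(P)-\Psi(P_0)+P_0\phi^*(P)$.

\begin{thm}[Remainder]\label{thm:rem}
  If $P_0\Phi(Q,G)$ and $P_0\Phi(Q,G_0)$ are finite, then
  \[
    R(P,P_0)=\sum_{x=y,d}\EE_{P_0^{G^*}}\int_0^\tau
    \Big(\frac{g^{G_0}_t}{g^G_t}-1\Big)(1-N^d_{t-})\,h^x_t\,
    (d\Lambda^x_{0,t}-d\Lambda^x_t),
  \]
  with $h^x$ computed under $Q$. In particular, $R(P,P_0)=0$ if
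  $G=G_0$ or if $(\Lambda^y,\Lambda^d)=(\Lambda^y_0,\Lambda^d_0)$.
\end{thm}

The two distributions may be mutually singular, as when $P$ is built
from step function estimators and $P_0$ has continuous event times.

\subsection{Inference for the targeted estimator}

Let $Z_t=(t,\rho(\bar N^y(t-)),A,L)$, where $\rho$ is a fixed
measurable finite-dimensional summary of the recurrent events before
$t$. After a monotone rescaling of each coordinate, $Z_t\in[0,1]^k$.
Let $\V_M$ be the class of c\`adl\`ag functions on this cube with
sectional variation norm at most $M$. These are the functions
$z\mapsto\int\1\{u\le z\}\,\sigma(du)$ with $\sigma$ a signed measure
of total variation at most $M$ \citep{aistleitner2015,vdl2017}. We use
the parametrization of \citet[Section 6.2]{rytgaard2024} for the
intensities, and a logit link for treatment:
\begin{gather*}
  d\Lambda^x_t=\lambda^x_t\,dt,\qquad
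  \lambda^x_t=\1\{t\le T^d\}\exp f^x(Z_t)\quad(x=y,d,c),\\
  \pi(A\mid L)=\operatorname{expit}f^\pi(A,L).
\end{gather*}
Let $\Theta_M$ be the set of $f=(f^y,f^d,f^c,f^\pi)$ with all
components in $\V_M$ and with $f^\pi$ depending only on $(A,L)$.

\begin{assumption}\label{ass}
  The distribution $P_0$ has parameter $f_0\in\Theta_M$ for some
  $M<\infty$, and the estimator $\hat P_n$ has parameter
  $\hat f_n\in\Theta_{M_n}$ with $M_n=O_P(1)$.
\end{assumption}

Strong positivity is part of this assumption, since the components of
$f$ are bounded. The estimator of $\mu$ is arbitrary. With
$\|u\|^2=\EE_{P_0}\int_0^Tu(Z_t)^2dt$, put
\[
  r_Q=\|\hat f^y_n-f^y_0\|+\|\hat f^d_n-f^d_0\|,\qquad
  r_G=\|\hat f^c_n-f^c_0\|+\|\hat f^\pi_n-f^\pi_0\|.
\]
Measuring the errors on the scale of $\lambda^x$ and $\pi$ gives the
same rates.

\begin{thm}[Asymptotic linearity]\label{thm:tmle}
  Under Assumption \ref{ass}, $R(\hat P_n,P_0)=O_P(r_Qr_G)$. Suppose
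  further that $\Pn\phi^*(\hat P_n)=o_P(n^{-1/2})$ and that
  $r_Q,r_G=o_P(n^{-1/4})$; in place of these rates it is enough that
  $r_Q+r_G=o_P(1)$ and $r_Qr_G=o_P(n^{-1/2})$. Then
  \[
    \Psi(\hat P_n)-\Psi(P_0)=\Pn\phi^*(P_0)+o_P(n^{-1/2}),
  \]
  and $\sqrt n\,(\Psi(\hat P_n)-\Psi(P_0))$ converges in distribution
  to $N(0,P_0\phi^*(P_0)^2)$.
\end{thm}

As in the original result, $\hat P_n$ is the estimator after
targeting, and the estimating equation and the rates are hypotheses.
We have fixed two points of reading. The original display keeps the
error $o_P(n^{-1/2})$ after multiplication by $\sqrt n$, which we take
to be a misprint for $o_P(1)$. Also, the variation norms must stay
bounded as $n$ grows, as they do under the highly adaptive lasso
constraint. The statement is false if they are merely finite for each
$n$ (Remark \ref{rem:norm}).

\section{Discussion}\label{sec:discussion}

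The proof reverses the usual order by establishing double robustness
first. If the weights are correct, they cancel by \eqref{eq:ipw} and
the integral of $dm_t$ telescopes. If the event intensities are
correct, $m_t$ is a martingale. The first fact gives the remainder,
and the two together give the gradient. To see that the gradient is
canonical, it is then enough to approximate it by scores, so the
tangent space never has to be described.

For Theorems \ref{thm:eic} and \ref{thm:rem} it does not matter that
$Y$ is a count. The same proofs apply to any nonnegative function of
the uncensored path with finite conditional means, such as the
indicator of survival to time $\tau$.

\appendix
\section*{Supplementary Material}

\section{The pathwise identity}

\begin{lemma}\label{lem:path}
  For every $Q$, Equation \eqref{eq:path} holds on every path with
  finitely many events.
\end{lemma}

\begin{proof}
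  Clearly $m_\tau=Y$, and both sides of the differential identity
  vanish after death. Fix a history $H$ with $r$ recurrent events and
  no death. Put
  \[
    \Lambda(ds)=\sum_{x=y,d}\Lambda^x(ds\mid H),\qquad
    \beta(ds)=\sum_{x=y,d}v\big(s,H\oplus(s,x)\big)\Lambda^x(ds\mid H),
  \]
  and let $q(t,s)$ and $q(t,s]$ be the products of $1-d\Lambda$ over
  the indicated intervals. Conditioning on the next event gives
  \begin{equation}\label{eq:next}
    v(t,H)=r\,q(t,\tau]+\int_t^\tau q(t,s)\,\beta(ds).
  \end{equation}
  The measure $\beta$ is finite, because $v$ is finite and $q$ is
  bounded away from zero between the finitely many unit atoms of
  $\Lambda$. Recall that
  $\int_{(t,s)}q(u,s)\Lambda(du)=1-q(t,s)$, and likewise for $(t,s]$
  \citep{gill1990}. Integrating \eqref{eq:next} against $\Lambda$ and
  using Fubini's theorem therefore gives
  \[
    \int_t^\tau v(u,H)\,\Lambda(du)
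    =r\,(1-q(t,\tau])+\int_t^\tau(1-q(t,s))\,\beta(ds)
    =r+\beta(t,\tau]-v(t,H).
  \]
  In differential form, $dv(t,H)=v(t,H)\Lambda(dt)-\beta(dt)$, which
  is $-\sum_xh^x_t\,d\Lambda^x_t$ as long as $H_{t-}=H$. At an event
  $(t,x)$ the history changes from $H$ to $H\oplus(t,x)$, and this
  adds a further $h^x_t$ to $m_t$.
\end{proof}

\section{Double robustness and the remainder}

\begin{lemma}\label{lem:dr}
  Let $P=P_{Q,G}$ and $P'=P_{Q',G'}$. Then
  \[
    P'\phi^*(Q,G')=\Psi(P')-\Psi(P)\qquad\text{and}\qquad
    P\phi^*(Q,G')=0,
  \]
  provided that $\Phi(Q,G')$ is integrable under $P'$ and under $P$,
  respectively. Subtracting the two equations gives
  \eqref{eq:secant}.
\end{lemma}

\begin{proof}
  By Lemma \ref{lem:path},
  $\phi^*(Q,G')=\int_0^Tw^{G'}_tdm_t+\bar m(L)-\Psi(P)$. By
  \eqref{eq:ipw},
  \[
    \EE_{P'}\int_0^Tw^{G'}_t\,dm_t=\EE_{P_{Q',G^*}}[Y-m_0]
    =\Psi(P')-P'\bar m,
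  \]
  which proves the first equation. The second follows from
  \eqref{eq:comp} and $P\bar m=\Psi(P)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rem}]
  Lemma \ref{lem:dr} gives $\Psi(P)-\Psi(P_0)=-P_0\phi^*(Q,G_0)$, so
  that $R(P,P_0)=P_0[\phi^*(Q,G)-\phi^*(Q,G_0)]$. The baseline terms
  cancel, and by \eqref{eq:comp} we may replace $dN^x$ with
  $d\Lambda^x_0$:
  \begin{equation}\label{eq:rem}
    R(P,P_0)=\sum_{x=y,d}\EE_{P_0}\int_0^T(w^G_t-w^{G_0}_t)\,h^x_t\,
    (d\Lambda^x_{0,t}-d\Lambda^x_t).
  \end{equation}
  Now write $w^G-w^{G_0}=w^{G_0}(g^{G_0}/g^G-1)$ and apply
  \eqref{eq:ipw}.
\end{proof}

\section{The efficient influence curve}

\begin{proof}[Proof of Theorem \ref{thm:eic}]
  \emph{1. The curve is a gradient.} Let $\phi_\eps=\phi^*(Q,G_\eps)$,
  and let $p,p_\eps$ be densities of $P,P_\eps$ with respect to a
  common measure. By \eqref{eq:secant},
  \begin{align*}
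    \frac{\Psi(P_\eps)-\Psi(P)}{\eps}
    &=\int\phi_\eps\,(\sqrt{p_\eps}+\sqrt p\,)\,
       \frac{\sqrt{p_\eps}-\sqrt p}{\eps}\\
    &=\tfrac12P\big[\phi_\eps\,(\sqrt{p_\eps/p}+1)\,S\big]+o(1),
  \end{align*}
  since $\phi_\eps(\sqrt{p_\eps}+\sqrt p)$ is bounded in $L^2$ and the
  difference quotient tends to $\frac12S\sqrt p$ in $L^2$. The
  functions $\phi_\eps(\sqrt{p_\eps/p}+1)$ are bounded in $L^2(P)$.
  They tend to $2\phi^*(P)$ in probability, by continuity of the
  weights, and hence weakly in $L^2(P)$. So the limit is
  $P[\phi^*(P)S]$.

  \emph{2. The curve is a limit of scores.} Let
  $V=N^y+N^d+\Lambda^y+\Lambda^d$, and truncate the terms of
  \eqref{eq:eic} at level $j$:
  \begin{gather*}
    b^x_t=w^G_th^x_t\,\1\{|w^G_th^x_t|+V_{t-}\le j\},\\
    s_t=\bar m(L)\wedge j-P(\bar m\wedge j)
       +\sum_{x=y,d}\int_0^tb^x_u\,(dN^x_u-d\Lambda^x_u).
  \end{gather*}
  Then $s$ is a bounded mean zero martingale determined by $X$. For
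  small $\eps$, multiply the distribution of $X$ by $1+\eps s_\tau$,
  and censor by the same rule as before. This leaves $\pi$ unchanged,
  because $\EE[s_\tau\mid L,A]=s_0$ depends only on $L$, and it changes
  the event hazards and conditional means by bounded factors. The new
  distribution of $O$ is therefore some $P_{Q_\eps,G}\in\M$. By
  optional stopping, $\EE[s_\tau\mid\G_T]=s_T$, which is a function of
  $O$. Hence $dP_{Q_\eps,G}=(1+\eps s_T)\,dP$, a regular submodel with
  score $s_T$. As $j\to\infty$ we have $s_T\to\phi^*(P)$ pointwise,
  and $|s_T|\le\Phi(Q,G)+\Psi(P)$, so the convergence holds in
  $L^2(P)$.
\end{proof}

\section{Asymptotic linearity}

We use three standard facts. Here $\mathcal N$ denotes covering
numbers.
\begin{itemize}
\item[(E1)] There are $C<\infty$ and $\alpha<2$ such that
  $\log\mathcal N(\eps,\V_M,L^2(\kappa))\le C\eps^{-\alpha}$ for all
  probability measures $\kappa$. This is the entropy bound for convex
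  hulls of VC classes, applied to the functions $\pm M\1\{u\le\cdot\}$
  \citep[Theorem 2.6.9 and Corollary 2.6.12]{vdvw1996}.
\item[(E2)] Let a class $\mathcal D$ have an envelope
  $F\in L^2(P_0)$, and let each member be a pointwise limit of a
  sequence from a fixed countable subclass. If
  $\log\mathcal N(\eps\|F\|_{L^2(\tilde P)},\mathcal D,L^2(\tilde P))
  \le C\eps^{-\alpha}$, with $\alpha<2$, for all finitely supported
  $\tilde P$, then $\mathcal D$ is $P_0$-Donsker
  \citep[Theorem 2.5.2 and Example 2.3.4]{vdvw1996}.
\item[(E3)] If random functions $\hat D_n$ lie in a $P_0$-Donsker
  class and $P_0(\hat D_n-D)^2=o_P(1)$ for some $D\in L^2(P_0)$, then
  $(\Pn-P_0)(\hat D_n-D)=o_P(n^{-1/2})$
  \citep[Lemma 19.24]{vdv1998}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:tmle}]
  Since $M_n=O_P(1)$, we may assume that $f_0,\hat f_n\in\Theta_M$ for
  a fixed $M$. Let $B=e^M$, and let $\lesssim$ hide constants that
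  depend only on $M$, $\tau$, $k$ and the number of treatments. All
  intensities are at most $B$. So $Y$ is stochastically dominated by a
  Poisson variable with mean $B\tau$, and from any history at most
  $B\tau$ further events are expected. Thus $F=1+N^y_T$ has all
  moments, and for $t\le T$,
  \begin{equation}\label{eq:bounds}
    |h^x_t|\le1+B\tau,\qquad w_t\lesssim1,\qquad
    m_t\lesssim F,\qquad\Phi\lesssim F.
  \end{equation}
  Below, $f$ and $f'$ are elements of $\Theta_M$, and primes mark
  quantities computed from $f'$.

  \emph{1. The remainder.} Since
  $w_t=(\pi^*/\pi)\exp\int_0^t\lambda^c_s\,ds$, we have for $t\le T$
  \begin{equation}\label{eq:w}
    |w_t-w'_t|\lesssim|f^\pi-f'^\pi|(A,L)
      +\int_0^T|f^c-f'^c|(Z_s)\,ds.
  \end{equation}
  The Cauchy--Schwarz inequality in \eqref{eq:rem} now gives
  $|R(\hat P_n,P_0)|\lesssim r_Qr_G$.

  \emph{2. A Lipschitz bound.} Let $D_f=\phi^*(P)+\Psi(P)$, which does
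  not involve $\mu$. Lemma \ref{lem:path} and integration by parts
  give
  \begin{equation}\label{eq:parts}
    D_f=\bar m(L)+w_Tm_T-w_0m_0-\int_0^Tw_tm_t\lambda^c_t\,dt.
  \end{equation}
  This defines $D_f$ on all of $\Theta_M$, whether or not $\pi$ sums
  to one. Let $\delta$ be the sum of the absolute values of the four
  components of $f-f'$. Integrate \eqref{eq:path} over $(t,\tau]$ and
  take expectations under $Q'_{t,H}$. This gives
  \[
    |v'-v|(t,H)=\Big|\EE_{Q'_{t,H}}\sum_{x=y,d}\int_t^\tau
       h^x_s(\lambda'^x_s-\lambda^x_s)\,ds\Big|\lesssim I\delta(t,H),
  \]
  where
  $I\delta(t,H)=\EE_{Q'_{t,H}}\int_t^\tau\1\{s\le T^d\}\delta(Z_s)\,ds$.
  Also $|f^\pi-f'^\pi|(A,L)\lesssim I\delta(0,(L,A))$, because the
  expected time alive is at least $\tau e^{-B\tau}$. Inserting these
  bounds and \eqref{eq:w} into \eqref{eq:parts}, we get
  \begin{equation}\label{eq:lip}
    |D_f-D_{f'}|\lesssim F\cdot\Gamma_{Q'}\delta,
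  \end{equation}
  where
  \[
    \Gamma_{Q'}\delta=\sum_aI\delta(0,(L,a))+I\delta(T,H_T)
      +\int_0^T\big\{\delta(Z_t)+I\delta(t,H_t)\big\}\,dt.
  \]
  For each $O$, the map $\delta\mapsto\Gamma_{Q'}\delta$ is
  integration against a measure on $[0,1]^k$ of mass $\lesssim1$.

  \emph{3. Consistency.} Take $f'=f_0$. For each $t$, iterated
  expectations and $K_s\ge e^{-B\tau}$ give
  \[
    \EE_{P_0}I\delta(t,H_t)\le\EE_{P_0}\int_0^{\tau\wedge T^d}
    \delta(Z_s)\,ds\lesssim\|\delta\|.
  \]
  This also bounds the means of the first two terms of
  $\Gamma_{Q_0}\delta$. For the first, $\pi_0$ is bounded below. The
  second vanishes unless $T=T^c$, and given $X$ the time $T^c$ has
  density at most $B$ on $(0,\tau]$. So
  $P_0\Gamma_{Q_0}\delta\lesssim\|\delta\|$. Since
  $\Gamma_{Q_0}\delta\lesssim1$ and $P_0F^4\lesssim1$, it follows from
  \eqref{eq:lip} and Cauchy--Schwarz that
  \[
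    P_0(D_{\hat f_n}-D_{f_0})^2\lesssim(r_Q+r_G)^{1/2}=o_P(1).
  \]

  \emph{4. The Donsker property.} Let $Q^\circ$ have both event
  intensities equal to $B$ until death. Then
  \[
    \frac{dQ'_{t,H}}{dQ^\circ_{t,H}}
    =\prod_{i:\,t_i>t}\frac{\lambda'^{x_i}_{t_i}}{B}\cdot
     \exp\int_t^\tau\1\{s\le T^d\}(2B-\lambda'^y_s-\lambda'^d_s)\,ds
    \le e^{2B\tau}.
  \]
  So \eqref{eq:lip} holds for all $f,f'$ with $Q^\circ$ in place of
  $Q'$. Write $\Gamma_{Q^\circ}\delta=\int\delta\,d\gamma_O$. For a
  finitely supported $\tilde P$, Cauchy--Schwarz gives
  \[
    \tilde P(D_f-D_{f'})^2\lesssim\tilde PF^2\int\delta^2\,d\kappa,
  \]
  where $\kappa$ is the probability measure proportional to
  $\int F(o)^2\gamma_o\,d\tilde P(o)$. Applying (E1) to each of the
  four components of $f$ gives the entropy bound in (E2) for
  $\{D_f:f\in\Theta_M\}$, with a multiple of $F$ as envelope. For the
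  countable subclass, take the $f$ whose measures $\sigma$ have
  finitely many dyadic atoms with rational weights. Rounding locations
  down and weights towards zero approximates any $f$ pointwise, and
  then $D_f$ is approximated pointwise by \eqref{eq:lip} and dominated
  convergence under $\gamma_O$. Hence the class is $P_0$-Donsker.

  \emph{5. Conclusion.} By the definition of $R$, and since
  $P_0\phi^*(P_0)=0$,
  \begin{align*}
    \Psi(\hat P_n)-\Psi(P_0)-\Pn\phi^*(P_0)
    ={}&(\Pn-P_0)(D_{\hat f_n}-D_{f_0})\\
     &-\Pn\phi^*(\hat P_n)+R(\hat P_n,P_0).
  \end{align*}
  The three terms on the right are $o_P(n^{-1/2})$: the first by (E3)
  and Steps 3 and 4, the second by hypothesis, and the third by
  Step 1. The central limit theorem completes the proof.
\end{proof}

\section{Remarks on the regularity conditions}

Neither remark is used in the proofs above.

\begin{remark}[Continuity of the weights]\label{rem:cont}
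  Let $\eta$ be the $L^1$ distance between $P$ and $P'$. Comparing the
  distributions of $(L,A)$ gives $P|\pi'-\pi|\le2\eta$. Let $e_s$ be
  the sign of $d\Lambda'^c_s-d\Lambda^c_s$, and put
  \[
    J(O)=\int_{(0,T^d\wedge\tau)}e_sK'_s\,
      \big(\1\{T^c\ge s\}\,d\Lambda'^c_s-dN^c_s\big).
  \]
  Then $|J|\le2$ and $P'J=0$. Duhamel's equation \citep{gill1990}
  gives $|K'_t-K_t|\le\int_{(0,t)}K'_s\,|d\Lambda'^c_s-d\Lambda^c_s|$.
  Conditioning on $X$ therefore shows that
  $\EE_P\sup_{t\le T}|K'_t-K_t|\le PJ=(P-P')J\le2\eta$. By positivity,
  the weights converge in the required sense whenever $\eta\to0$.
\end{remark}

\begin{remark}[Bounded variation norms]\label{rem:norm}
  Let $L$ be uniform on $[0,1]$, let $A$ be binary with $\pi_0=1/2$
  and $\pi^*(1\mid L)=1$, and let all true intensities equal one. Let
  $\hat Q_n$ agree with $Q_0$ except that
  $\hat\lambda^y=1+n^{-1/3}$, so that
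  $\Psi(\hat P_n)=(1+n^{-1/3})\Psi(P_0)$. Put
  $\zeta_i=\phi^*(\hat Q_n,G_0)(O_i)$, whose baseline term is zero. By
  Lemma \ref{lem:dr} and Chebyshev's inequality,
  $\theta=\sum_i\zeta_i/\sum_i|\zeta_i|=O_P(n^{-1/3})$. Keep the true
  censoring intensity, and let $1/\hat\pi_n(1\mid\cdot)$ be a
  right-continuous step function interpolating the values
  $2(1-\theta\operatorname{sign}\zeta_i)$ at the points $L_i$. Then
  $\Pn\phi^*(\hat P_n)=0$, every variation norm is finite, and all
  nuisance errors are uniformly $O_P(n^{-1/3})$. Yet
  $\sqrt n\,(\Psi(\hat P_n)-\Psi(P_0))\to\infty$.
\end{remark}

\end{document}
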